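\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Composing the Sauer--Shelah Lemma with the Linear Programming Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For $0<d,\delta<\frac12$, let $C(d,\delta)$ be the largest asymptotic rate of length-$n$ binary codes with VC-dimension at most $dn$ and minimum distance at least $\delta n$. Hu, Weinberger and Shayevitz bounded $C(d,\delta)$ by the sum of a Sauer--Shelah term and a linear programming term. We show that the two bounds can be composed instead: $C(d,\delta)\le R\,h(d/R)$ whenever $d<R/2$. Here $h$ is the binary entropy function, and $R=R(\delta)$ is either the second MRRW bound or the recent mixed-qubit bound. Throughout this range the new bound is strictly smaller than theirs, computed with the same $R$; outside it, theirs equals $R$. Together with a variant, it also strictly improves the asymptotic form of Haussler's bound for all $d$ and $\delta$. Finally, we improve the constant-weight lower bound whenever $d+\delta/2<1/2$.
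\end{abstract}

\section{Introduction}
A binary code $\cC\subseteq\{0,1\}^n$ has rate $\frac1n\log_2|\cC|$, and its \emph{minimum distance} is the least Hamming distance between two of its words. For $I\subseteq[n]:=\{1,\dots,n\}$, write $\cC|_I$ for the set of restrictions of codewords to $I$. The set $I$ is \emph{shattered} if $\cC|_I$ contains all $2^{|I|}$ patterns, and the \emph{VC-dimension} of $\cC$ is the largest size of a shattered set. A large distance forces the codewords apart, whereas a small VC-dimension forces every large projection to be sparse. We are concerned with the size of codes that have both properties.

Fix $0<d,\delta<\frac12$. Following Hu, Weinberger and Shayevitz~\cite{HWS}, let $C(d,\delta)$ be the supremum of the rates attained, for arbitrarily large $n$, by codes of VC-dimension at most $dn$ and minimum distance at least $\delta n$. Two upper bounds are proved in~\cite{HWS}. One comes from Haussler's packing theorem~\cite{Haussler}. The other splits the coordinates in two, applying the Sauer--Shelah lemma~\cite{Sauer,Shelah} to one part and the linear programming bound $R_{LP}$ of McEliece, Rodemich, Rumsey and Welch (MRRW)~\cite{MRRW} to the other. The authors of~\cite{HWS} single out this separate treatment of the two constraints as a weakness, and suggest bringing the VC-dimension into a linear programming type argument. In earlier related work, Gottlieb, Kontorovich and Mossel~\cite{GKM} treated nearly orthogonal codes by counting collisions in a random projection.

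In 2026 the MRRW bounds were improved by OpenAI and, concurrently, by Alrabiah and Guruswami~\cite{AG}; see~\cite{Barg} for an account of both works and~\cite{GJL} for a further improvement. Any of these bounds can replace $R_{LP}$ in the splitting argument, but the two constraints are then still used on disjoint sets of coordinates.

Our main result uses them on the same coordinates. We prove that a code of minimum distance $\delta n$ keeps its size, to first order in the exponent, when it is projected onto a random fraction of the coordinates just above $R_{LP}(\delta)$. The Sauer--Shelah lemma, applied to this projection, gives
\[
C(d,\delta)\le R_{LP}(\delta)\,h\!\left(\frac{d}{R_{LP}(\delta)}\right)\qquad\text{for } d<\tfrac12R_{LP}(\delta),
\]
where $h$ is the binary entropy function. This is strictly better than the splitting bound in the whole range stated, and outside that range the splitting bound is just $R_{LP}(\delta)$. The same statements hold with the mixed-qubit bound of~\cite{AG} in place of $R_{LP}$. The proof starts from the classical--quantum channel method of~\cite{AG}. The new ingredient is a matrix entropy inequality, which shows that the relevant channels reveal no more about a codeword than an erasure channel of equal capacity.

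Section~\ref{sec:upper} contains the projection theorem (Theorem~\ref{thm:proj}), the resulting bound (Theorem~\ref{thm:main}), and a variant that improves on Haussler's bound (Theorem~\ref{thm:small}). In Section~\ref{sec:lower} we improve the constant-weight lower bound of~\cite{HWS} for $d+\delta/2<1/2$. Section~\ref{sec:examples} gives numerical values.

\section{Upper Bounds}\label{sec:upper}
We begin with notation and the known bounds. Logarithms are to base $2$. Put $\langle a\rangle:=\min(a,\frac12)$, with $\langle d/0\rangle:=\frac12$, and
\[
\Phi_d(s):=s\,h(\langle d/s\rangle),\qquad 0\le s\le1.
\]
This function is concave and strictly increasing. Its derivative is $1$ for $s\le2d$, and $-\log(1-d/s)<1$ for $s>2d$.

\begin{lemma}[\cite{Sauer,Shelah}]\label{lem:sauer}
If $\cC\subseteq\{0,1\}^n$ has VC-dimension at most $dn$, then $\log\big|\cC|_I\big|\le n\,\Phi_d(|I|/n)$ for every $I\subseteq[n]$.
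\end{lemma}

Let $g(x):=h\big((1-\sqrt{1-x})/2\big)$. The second MRRW bound and the mixed-qubit bound~\cite{AG,Barg} on the rate of codes with relative distance $\delta$ are
\begin{align*}
R_{LP}(\delta)&:=\min_{0\le u\le1-2\delta}\{1+g(u^2)-g(u^2+2\delta u+2\delta)\},\\
R_{Q}(\delta)&:=\min_{1-2\delta\le v\le1}\{g(v^2)-g(v^2-(1-2\delta)v)\}.
\end{align*}
Both are continuous in $\delta$. We write $R^*:=\min(R_{LP},R_Q)$.

\begin{lemma}[{\cite[Lemma 3 and Theorem 1]{HWS}}]\label{lem:old}
Let $w=d+\delta/2$, and let $U$ be a continuous upper bound on the asymptotic rate of binary codes as a function of their relative distance. Then
\begin{align}
C(d,\delta)&\le \frac dw\,h(\langle w\rangle),\label{eq:haussler}\\
C(d,\delta)&\le\min_{0\le s\le1-2\delta}\Big\{\Phi_d(s)+(1-s)\,U\Big(\frac{\delta}{1-s}\Big)\Big\}.\label{eq:split}
\end{align}
\end{lemma}
In~\cite{HWS} the second bound is stated for $U=R_{LP}$, but the proof applies to every $U$. Our argument has three steps.
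\begin{enumerate}[(i)]
\item Send a codeword through a channel good enough for it to be decoded. The output then carries nearly $\log|\cC|$ bits of information.
\item Show that a random projection, whose density is the capacity of the channel, carries at least as much information.
\item Bound the size of this projection by Lemma~\ref{lem:sauer}.
\end{enumerate}
We treat step (ii) first.

\subsection{An Entropy Inequality}
All matrices are real. A \emph{state} is a positive semidefinite matrix of trace $1$. For any $M\succeq0$ we write $S(M):=-\tr M\log M$. For $|t|\le1$ set
\[
\varphi(t):=1-g(1-t^2)=\sum_{k\ge1}c_kt^{2k},\qquad c_k=\frac1{2k(2k-1)\ln2}.
\]
The $c_k$ are positive and sum to $1$. Hence $g$ is increasing and strictly concave, and for $t,m\in[0,1]$
\begin{equation}\label{eq:phi}
\varphi(m)\le m^2,\qquad \varphi(tm)\ge\varphi(t)\varphi(m).
\end{equation}
The second inequality is Chebyshev's sum inequality. If $\sigma$ is a state and $\Delta$ is a symmetric matrix with $\sigma\pm\Delta\succeq0$, define
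\[
J(\sigma,\Delta):=S(\sigma)-\tfrac12S(\sigma+\Delta)-\tfrac12S(\sigma-\Delta).
\]
For $1\times1$ matrices, $J(1,m)=\varphi(m)$. The next lemma reduces the general case to this one. It is a consequence of Frenkel's integral formula~\cite{Frenkel}, and we include a proof for completeness.

\begin{lemma}\label{lem:frenkel}
For $\sigma$ and $\Delta$ as above, there is a random variable $m\in[0,1]$ such that $J(\sigma,t\Delta)=\E\,\varphi(tm)$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
For $\lambda>0$ let $\mu_i(\lambda)\in(-1,1)$ be the eigenvalues of $(\sigma+\lambda\Id)^{-1/2}\Delta(\sigma+\lambda\Id)^{-1/2}$. As $\Lambda\to\infty$, the integral $\int_0^\Lambda\ln(x+\lambda)\,d\lambda$ equals $-x\ln x$, plus an affine function of $x$, plus $o(1)$. Affine terms cancel in the definition of $J$, so
\begin{align*}
J(\sigma,t\Delta)\ln2&=-\frac12\int_0^\infty\ln\frac{\det(\sigma+t\Delta+\lambda\Id)\det(\sigma-t\Delta+\lambda\Id)}{\det(\sigma+\lambda\Id)^2}\,d\lambda\\
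&=-\frac12\int_0^\infty\sum_i\ln\big(1-t^2\mu_i(\lambda)^2\big)\,d\lambda .
\end{align*}
Since $-\frac12\ln(1-t^2\mu^2)=\int_{1/|\mu|}^\infty\frac{t^2\,dz}{z(z^2-t^2)}$, this becomes
\begin{equation}\label{eq:integral}
J(\sigma,t\Delta)\ln2=\int_1^\infty\frac{t^2\,\Psi(z)}{z(z^2-t^2)}\,dz,\qquad
\Psi(z):=\int_0^\infty\#\{i:|\mu_i(\lambda)|>1/z\}\,d\lambda .
\end{equation}
By Sylvester's law of inertia, the number of $i$ with $\pm\mu_i(\lambda)>1/z$ is the number of eigenvalues of $\pm z\Delta-\sigma$ that exceed $\lambda$. Thus $\Psi(z)$ is the sum of the positive eigenvalues of these two matrices. In terms of the trace norm, $\Psi(z)=zf(1/z)$, where
\[
f(y):=\tfrac12\big(\|\Delta+y\sigma\|_1+\|\Delta-y\sigma\|_1\big)-y .
\]
The function $f(y)+y$ is even and convex, and $f$ vanishes for $y\ge1$. So on $[0,\infty)$ the right derivative $f'$ is nondecreasing with values in $[-1,0]$, and $-f'$ is the tail function of a random variable $m\in[0,1]$. Then $f(y)=\E(m-y)_+$ and $\Psi(z)=\E(zm-1)_+$. Since $(zm-1)_+$ is the function $\Psi$ of the scalar pair $(1,m)$, the lemma follows from~\eqref{eq:integral}.
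\end{proof}

The following inequality is the main new step.

\begin{lemma}\label{lem:block}
Let $G=\begin{pmatrix}A&K\\K^{T}&B\end{pmatrix}$ be a state, and put
\[
\sigma:=A\oplus B,\qquad r:=S(\sigma)-S(G),\qquad
G_{a,b}:=\begin{pmatrix}(1+a)A&bK\\bK^{T}&(1-a)B\end{pmatrix}.
\]
If $a^2+b^2\le1$, then $G_{a,b}\succeq0$ and
\[
\tfrac12S(G_{a,b})+\tfrac12S(G_{-a,b})\le S(\sigma)-r\,\varphi\big(\sqrt{a^2+b^2}\big)-(1-r)\,\varphi(a).
\]
\end{lemma}
\begin{proof}
Write $G=V^TV$ with $V=(V_0\ \ V_1)$, and $G_{a,b}=\sigma+a\Delta_1+b\Delta_2$. Conjugation by $\Id\oplus(-\Id)$ changes the sign of $b$. If $b=\sqrt{1-a^2}$, then $G_{a,b}$ is the Gram matrix of $(\sqrt{1+a}\,V_0\ \ \sqrt{1-a}\,V_1)$. Hence $G_{a,b}\succeq0$ on the unit circle, and by convexity on the disc. The function $F(a,b):=J(\sigma,a\Delta_1+b\Delta_2)$ is even in each variable, and satisfies $F(a,0)=\varphi(a)$ and $F(0,1)=r$. We have to show that
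\begin{equation}\label{eq:goal}
F(a,b)\ge r\,\varphi\big(\sqrt{a^2+b^2}\big)+(1-r)\varphi(a).
\end{equation}
Fix $a,b>0$ with $a^2+b^2=1$. By symmetry and continuity, it suffices to prove~\eqref{eq:goal} at the points $(ta,tb)$, $0\le t\le1$. Apply Lemma~\ref{lem:frenkel} to $a\Delta_1+b\Delta_2$, and let $\xi$ be the square of the resulting random variable. The left side of~\eqref{eq:goal} minus the right side, at $(ta,tb)$, is
\[
\Gamma(t)=\sum_{k\ge1}c_k\gamma_kt^{2k},\qquad \gamma_k:=\E\,\xi^k-r-(1-r)a^{2k}.
\]

\emph{First, $\Gamma(1)\ge0$.} Put $\rho_j=V_jV_j^T$. The matrices $G_{\pm a,b}$ have the same nonzero eigenvalues as $(\rho_0+\rho_1)\pm a(\rho_0-\rho_1)$. Likewise $G$, $A$ and $B$ have the same nonzero eigenvalues as $\rho_0+\rho_1$, $\rho_0$ and $\rho_1$. Let $m$ be given by Lemma~\ref{lem:frenkel} for the pair $(\rho_0+\rho_1,\rho_0-\rho_1)$. Then
\[
F(a,b)=r+\E\,\varphi(am),\qquad \E\,\varphi(m)=S(G)-\tfrac12S(2A)-\tfrac12S(2B)=1-r .
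\]
By~\eqref{eq:phi}, $F(a,b)\ge r+(1-r)\varphi(a)$, as required.

\emph{Second, $\gamma_1\ge0$.} The matrices $\Delta_1$ and $\Delta_2$ vanish on the kernel of $\sigma$, so $F$ is smooth near the origin. As $F$ is even in each variable, its quadratic part has no mixed term. Let $m'$ be given by Lemma~\ref{lem:frenkel} for $(\sigma,\Delta_2)$. The coefficients of the quadratic part along the two axes are $c_1$ and $c_1\E\,m'^2$, and $\E\,m'^2\ge\E\,\varphi(m')=r$ by~\eqref{eq:phi}. Therefore
\[
\E\,\xi=a^2+b^2\,\E\,m'^2\ge a^2+rb^2=r+(1-r)a^2 .
\]

\emph{Third, if $1<j<k$ and $\gamma_j<0$, then $\gamma_k<0$.} Choose a nonzero polynomial $P(x)=p_0+p_1x+p_jx^j+p_kx^k$ with $P(a^2)=P'(a^2)=P(1)=0$. It has three positive roots, counted with multiplicity. By Descartes' rule of signs it has no others, and its four coefficients are nonzero and alternate in sign. Normalize $p_k=1$. Then $p_j<0<p_1$, and $P\le0$ on $[0,1]$. Consequently
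\[
p_1\gamma_1+p_j\gamma_j+\gamma_k=\E\,P(\xi)-rP(1)-(1-r)P(a^2)\le0 ,
\]
which gives $\gamma_k\le|p_j|\gamma_j<0$.

If no $\gamma_k$ is negative, we are done. Otherwise let $j$ be the first index with $\gamma_j<0$. Then $\gamma_kt^{2k}\ge\gamma_kt^{2j}$ for all $k$ and all $t\in[0,1]$, so $\Gamma(t)\ge t^{2j}\Gamma(1)\ge0$.
\end{proof}

\subsection{Channels and Projections}
A \emph{channel} is a pair $W=(W_0,W_1)$ of states. The \emph{noiseless} channel consists of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. We use two further families, which come from the approach of~\cite{AG}. In both of them $0\le a<1$.
\begin{itemize}
\item \emph{Type I.} For unit vectors $\psi_0,\psi_1\in\mathbb R^2$ with inner product $\theta\in[0,1]$,
\[
W_j=\tfrac12\operatorname{diag}\big(1+(-1)^ja,\ 1-(-1)^ja\big)\otimes\psi_j\psi_j^T .
\]
\item \emph{Type II.} For $0\le b\le\sqrt{1-a^2}$,
\[
W_j=\frac12\begin{pmatrix}1+a&(-1)^jb\\(-1)^jb&1-a\end{pmatrix}.
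\]
\end{itemize}
For $\rho_0,\rho_1\succeq0$ with sum $\rho$, define
\[
H(\rho_0,\rho_1):=S(\rho_0)+S(\rho_1)-S(\rho),\qquad
e(\rho_0,\rho_1):=2\tr\big(\rho_0\rho^{-1/2}\rho_1\rho^{-1/2}\big),
\]
where inverses are taken on the support. When $\tr\rho=1$, these are the conditional entropy of a bit and the error probability of the pretty good measurement. Put
\[
\chi(W):=1-H(\tfrac12W_0,\tfrac12W_1),\qquad e_W(p):=e\big(pW_0,(1-p)W_1\big).
\]

\begin{lemma}\label{lem:values}
For every $0<\delta<\frac12$ there is a channel $W$ of type I or II with $e_W(\frac12)=\delta$ and $\chi(W)=R^*(\delta)$.
\end{lemma}
\begin{proof}
A $2\times2$ state $M$ has entropy $g(4\det M)$ and square root $(M+\sqrt{\det M}\,\Id)/(1+2\sqrt{\det M})^{1/2}$. If $M$ is the Gram matrix of $\sqrt p\,\psi_0$ and $\sqrt{1-p}\,\psi_1$, then
\[
e\big(p\psi_0\psi_0^T,(1-p)\psi_1\psi_1^T\big)=2\big((M^{1/2})_{01}\big)^2=\frac{2p(1-p)\theta^2}{1+2\sqrt{p(1-p)(1-\theta^2)}} .
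\]
For type I, put $\kappa=1-a^2$ and $u=\sqrt{\kappa(1-\theta^2)}$. Treating the two diagonal blocks separately, we get
\[
\chi(W)=1+g(u^2)-g(\kappa),\qquad e_W(\tfrac12)=\frac{\kappa-u^2}{2(1+u)} .
\]
For type II, put $v=\sqrt{1-a^2}$. The average of $W_0$ and $W_1$ is diagonal, and
\[
\chi(W)=g(v^2)-g(v^2-b^2),\qquad e_W(\tfrac12)=\frac12\Big(1-\frac{b^2}{v}\Big).
\]
The choice $\kappa=u^2+2\delta u+2\delta$ is admissible for $0\le u\le1-2\delta$, and $b^2=(1-2\delta)v$ is admissible for $1-2\delta\le v\le1$. Both give $e_W(\frac12)=\delta$, and the values of $\chi(W)$ are the expressions minimized in $R_{LP}$ and $R_Q$.
\end{proof}

For classical channels, the next inequality is the extremality of the erasure channel in information combining~\cite{LHHH,SSZ}. Hirche and Reeb~\cite{HR} conjectured that this extremality persists with quantum side information. We prove the two cases that we need.

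\begin{lemma}\label{lem:combine}
Let $W$ be of type I or II, and let $\rho_0,\rho_1\succeq0$ satisfy $\tr(\rho_0+\rho_1)=1$. Then
\[
H(W_0\otimes\rho_0,W_1\otimes\rho_1)\ge(1-\chi(W))\,H(\rho_0,\rho_1).
\]
\end{lemma}
\begin{proof}
Put $\omega=W_0\otimes\rho_0+W_1\otimes\rho_1$. Since $S(W_0)=S(W_1)$, the left side is
\[
H':=S(\rho_0)+S(\rho_1)+S(W_0)-S(\omega).
\]
For type I set $b=\theta\sqrt{1-a^2}$, and for both types set $t=\sqrt{a^2+b^2}$.

Suppose $W$ has type I. Then $S(W_0)=1-\varphi(a)$ and $1-\chi(W)=\varphi(t)-\varphi(a)$. Take for $G$ the Gram matrix of $(\rho_0^{1/2}\ \ \rho_1^{1/2})$. In the notation of Lemma~\ref{lem:block}, $S(\sigma)=S(\rho_0)+S(\rho_1)$ and $r=H(\rho_0,\rho_1)$. Passing to Gram matrices, we see that the two diagonal blocks of $\omega$ have the same nonzero eigenvalues as $\frac12G_{a,b}$ and $\frac12G_{-a,b}$. So $S(\omega)=1+\frac12S(G_{a,b})+\frac12S(G_{-a,b})$, and Lemma~\ref{lem:block} gives $H'\ge r(\varphi(t)-\varphi(a))$.

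Suppose $W$ has type II. Then $S(W_0)=1-\varphi(t)$ and $\chi(W)=\varphi(t)-\varphi(a)$. Take
\[
G=\frac12\begin{pmatrix}\rho_0+\rho_1&\rho_0-\rho_1\\\rho_0-\rho_1&\rho_0+\rho_1\end{pmatrix},
\]
which is conjugate to $\rho_0\oplus\rho_1$. Now $S(G)=S(\rho_0)+S(\rho_1)$ and $1-r=H(\rho_0,\rho_1)$. Also $\omega=G_{a,b}$, which is conjugate to $G_{-a,b}$. By Lemma~\ref{lem:block},
\[
H'\ge1-r-\varphi(t)+r\varphi(t)+(1-r)\varphi(a)=(1-r)(1-\chi(W)).\qedhere
\]
\end{proof}

Suppose that a channel is assigned to each of the $n$ coordinates. For $\bfx\in\{0,1\}^n$, let $W_{\bfx}$ be the tensor product of the $n$ states selected by $x_1,\dots,x_n$. The \emph{Holevo information} of a random word $X$ is
\[
\mathcal I(X):=S(\E\,W_X)-\E\,S(W_X).
\]

\begin{lemma}\label{lem:hybrid}
Assign the noiseless channel to the coordinates in $I\subseteq[n]$, and a channel $W$ of type I or II to the others. Let $T$ contain each coordinate outside $I$ independently with probability $\chi(W)$. Then every random word $X$ with values in $\cC$ satisfies
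\[
\mathcal I(X)\le\E\log\big|\cC|_{I\cup T}\big| .
\]
\end{lemma}
\begin{proof}
We replace one coordinate at a time, as in the classical theory of more capable channels. Suppose coordinate $i$ carries $W$, the channels on the other coordinates being arbitrary. Let $\rho_j$ be the conditional expectation, given $X_i=j$, of the product of the other $n-1$ states, multiplied by $\Pr(X_i=j)$. Let $\mathcal I_0$ be the Holevo information when coordinate $i$ is discarded, and $\mathcal I_1$ the Holevo information when it is made noiseless. The definitions give
\[
\mathcal I_1=\mathcal I_0+H(\rho_0,\rho_1),\qquad \mathcal I(X)=\mathcal I_1-H(W_0\otimes\rho_0,W_1\otimes\rho_1).
\]
By Lemma~\ref{lem:combine}, $\mathcal I(X)\le\chi(W)\,\mathcal I_1+(1-\chi(W))\,\mathcal I_0$. After doing this for every $i\notin I$, we are left with the average over $T$ of the Shannon entropy of $X|_{I\cup T}$. This entropy is at most $\log\big|\cC|_{I\cup T}\big|$.
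\end{proof}

\subsection{Decoding}
The minimum distance will give a decoder that succeeds with constant probability only, which is too weak for Fano's inequality. We use a stronger converse of the kind proved in~\cite{BDR}. The short proof below relies on a variance bound as in~\cite{DR}.

\begin{lemma}\label{lem:fano}
Fix $c>0$. Assign to each of $n\ge2$ coordinates a channel whose states have order at most $4$. Suppose that matrices $M_{\bfx}\succeq0$, $\bfx\in\cC$, satisfy $\sum_{\bfx}M_{\bfx}\preceq\Id$ and $\sum_{\bfx}\tr W_{\bfx}M_{\bfx}\ge c|\cC|$. Then some random word $X$ with values in $\cC$ has
\[
\mathcal I(X)\ge\log|\cC|-O_c(\sqrt n\log n).
\]
\end{lemma}
\begin{proof}
Let $X$ be uniform on $\cC':=\{\bfx\in\cC:\tr W_{\bfx}M_{\bfx}\ge c/2\}$, and note that $|\cC'|\ge c|\cC|/2$. Mix each factor of $W_{\bfx}$ with the normalized identity, giving the latter weight $1/(2n)$, and call the new product $\omega_{\bfx}$. Then $\omega_{\bfx}\succeq\frac12W_{\bfx}$, so $\tr\omega_{\bfx}M_{\bfx}\ge c/4$ for $\bfx\in\cC'$. Put $\bar\omega=\E\,\omega_X$. By the data processing inequality, $S(\bar\omega)-\E\,S(\omega_X)\le\mathcal I(X)$.

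Fix $\bfx\in\cC'$, and let $\omega$ be either $\bar\omega$ or $\omega_{\bfx}$. Let $\omega^{(i)}$ be the partial trace of $\omega$ over coordinate $i$, tensored with the identity on that coordinate. Each of the new factors lies between $\Id/(8n)$ and $\Id$, so $\omega^{(i)}/(8n)\preceq\omega\preceq\omega^{(i)}$. As the logarithm is operator monotone,
\[
\|\log\omega-\log\omega^{(i)}\|_{\mathrm{op}}\le\ell:=\log(8n).
\]
The inner product $\tr(\omega_{\bfx}Y^TZ)$ on matrices $Y,Z$ is a tensor product of $n$ inner products. Let $\Pi_i$ be the orthogonal projection onto the matrices that act as the identity on coordinate $i$. The $\Pi_i$ commute, their product projects onto the multiples of $\Id$, and $1-\prod_i\Pi_i\preceq\sum_i(1-\Pi_i)$. It follows that the variance of $\log\omega$ in the state $\omega_{\bfx}$ is at most $n\ell^2$.

Put $\alpha=\tr\omega_{\bfx}\log\bar\omega$, $\beta=\tr\omega_{\bfx}\log\omega_{\bfx}$ and $L=8\ell\sqrt{n/c}$. Let $P$ be the spectral projection of $\bar\omega$ onto the eigenvalues at least $2^{\alpha-L}$, and let $Q$ be that of $\omega_{\bfx}$ onto the eigenvalues at most $2^{\beta+L}$. By Chebyshev's inequality, $\tr\omega_{\bfx}(\Id-P)$ and $\tr\omega_{\bfx}(\Id-Q)$ are at most $c/64$. In the Frobenius norm we therefore have
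\[
\frac{\sqrt c}2\le\big\|M_{\bfx}^{1/2}\omega_{\bfx}^{1/2}\big\|_F\le\big\|M_{\bfx}^{1/2}P\,\omega_{\bfx}^{1/2}Q\big\|_F+\frac{\sqrt c}4 .
\]
Hence
\[
\frac c{16}\le2^{\beta+L}\tr M_{\bfx}P\le2^{\beta-\alpha+2L}\tr M_{\bfx}\bar\omega .
\]
The average of $\beta-\alpha$ over $\cC'$ is $S(\bar\omega)-\E\,S(\omega_X)$. Summing over $\cC'$ and using Jensen's inequality, we obtain $1\ge\sum_{\bfx}\tr M_{\bfx}\bar\omega\ge\frac c{16}|\cC'|\,2^{-\mathcal I(X)-2L}$.
\end{proof}

We need one more standard fact. The function $\tr\big((\tau\rho^{-1/2})^2\big)$ of $0\preceq\tau\preceq\rho$ is jointly convex and does not increase under partial traces; this is the order $2$ case of~\cite{FL}. Since $e(\rho_0,\rho_1)=\tr\rho-\sum_j\tr\big((\rho_j\rho^{-1/2})^2\big)$, the function $e$ is jointly concave and does not decrease under partial traces. For types I and II, an orthogonal conjugation exchanges $W_0$ and $W_1$. Thus $e_W$ is concave, symmetric about $\frac12$, and nondecreasing on $[0,\frac12]$.

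For $X$ uniform on $\cC$ and $i\notin I$, put
\[
\epsilon(i,I):=\E\min_{j\in\{0,1\}}\Pr\big(X_i=j\bigm| X|_I\big)\le\tfrac12 .
\]
This is the least error probability in predicting $X_i$ from $X|_I$. For $I=\emptyset$, the decoding argument in the next proof is that of Alrabiah and Guruswami~\cite{AG}.

\begin{lemma}\label{lem:key}
Let $\cC\subseteq\{0,1\}^n$ have minimum distance at least $\delta n$, let $W$ be of type I or II, and let $c>0$. Suppose that $I\subsetneq[n]$ and $w\in[0,\frac12]$ satisfy
\[
\frac1{n-|I|}\sum_{i\notin I}\epsilon(i,I)\le w,\qquad (n-|I|)\,e_W(w)\le(1-c)\delta n .
\]
Then, with $T$ as in Lemma~\ref{lem:hybrid},
\[
\log|\cC|\le\E\log\big|\cC|_{I\cup T}\big|+O_c(\sqrt n\log n).
\]
\end{lemma}
\begin{proof}
Assign the channels as in Lemma~\ref{lem:hybrid}. Put $\Omega=\sum_{\bfx\in\cC}W_{\bfx}$ and $M_{\bfx}=\Omega^{-1/2}W_{\bfx}\Omega^{-1/2}$. Let $(X,Y)$ take the value $(\bfx,\bfy)\in\cC\times\cC$ with probability $|\cC|^{-1}\tr W_{\bfx}M_{\bfy}$. Then $X$ is uniform on $\cC$, and
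\[
\Pr(X_i\ne Y_i)=e(\rho_0,\rho_1),\qquad\text{where }\rho_j=\frac1{|\cC|}\sum_{\bfx\in\cC:\,x_i=j}W_{\bfx}.
\]
This is zero for $i\in I$. For $i\notin I$, trace out all coordinates outside $I\cup\{i\}$. The resulting matrices are block diagonal, with one block for each value of $X|_I$. Hence
\[
\Pr(X_i\ne Y_i)\le\E\,e_W\Big(\Pr\big(X_i=0\bigm|X|_I\big)\Big)\le e_W\big(\epsilon(i,I)\big).
\]
By concavity and monotonicity, the expected distance between $X$ and $Y$ is at most $(n-|I|)e_W(w)\le(1-c)\delta n$. Distinct codewords are at distance at least $\delta n$, so $\Pr(X=Y)\ge c$. Now apply Lemma~\ref{lem:fano}, and then apply Lemma~\ref{lem:hybrid} to the random word it provides.
\end{proof}

\subsection{The Bounds}
The first consequence does not involve the VC-dimension. It strengthens the statement that the asymptotic rate is at most $R^*(\delta)$.

\begin{theorem}\label{thm:proj}
Fix $0<\delta<\frac12$ and $R^*(\delta)<s\le1$. Let $T\subseteq[n]$ contain each coordinate independently with probability $s$. Then every code $\cC\subseteq\{0,1\}^n$ of minimum distance at least $\delta n$ satisfies
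\[
\E\log\big|\cC|_T\big|\ge\log|\cC|-O_{\delta,s}(\sqrt n\log n).
\]
\end{theorem}
\begin{proof}
Choose $0<\delta'<\delta$ with $R^*(\delta')\le s$, and take the channel of Lemma~\ref{lem:values} for $\delta'$. Apply Lemma~\ref{lem:key} with $I=\emptyset$, $w=\frac12$ and $c=1-\delta'/\delta$. Raising the density of $T$ from $R^*(\delta')$ to $s$ can only enlarge the projection.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<d,\delta<\frac12$, and let $U$ be any of $R_{LP}$, $R_Q$ and $R^*$. Then
\begin{equation}\label{eq:main}
C(d,\delta)\le U(\delta)\,h\!\left(\left\langle\frac d{U(\delta)}\right\rangle\right).
\end{equation}
If $d<U(\delta)/2$, this is strictly smaller than the bound~\eqref{eq:split} with the same $U$. If $d\ge U(\delta)/2$, both bounds equal $U(\delta)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:proj}, Lemma~\ref{lem:sauer} and the concavity of $\Phi_d$ give $C(d,\delta)\le\Phi_d(s)$ for $R^*(\delta)<s\le1$. Letting $s\downarrow R^*(\delta)$ proves~\eqref{eq:main}.

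For the comparison, let $0\le s\le1-2\delta$, $\delta'=\delta/(1-s)$ and $\tau=(1-s)U(\delta')$. We claim that
\begin{equation}\label{eq:scale}
U(\delta)\le s+\tau .
\end{equation}
For $U=R_{LP}$, the value $u$ that is optimal for $\delta'$ is admissible for $\delta$, and the concavity of $g$ gives
\[
g\big(u^2+2\delta(1+u)\big)-g(u^2)\ge(1-s)\big[g\big(u^2+2\delta'(1+u)\big)-g(u^2)\big].
\]
For $U=R_Q$, let $v$ be optimal for $\delta'$, and use $v_1=s+(1-s)v\ge v$ for $\delta$. Then $v_1-(1-2\delta)=(1-s)(v-(1-2\delta'))$, so
\[
g\big(v_1^2-(1-2\delta)v_1\big)\ge(1-s)\,g\big(v^2-(1-2\delta')v\big).
\]
Moreover $v\mapsto g(v^2)$ is convex, because its derivative at $v=1/\cosh z$ is $z/(\ln2\,\sinh z)$. Thus $g(v_1^2)\le s+(1-s)g(v^2)$. This proves~\eqref{eq:scale} for both functions, and hence for their minimum.

Suppose that $d<U(\delta)/2$. If $s<1-2\delta$, then $\tau>0$ and $s+\tau>2d$, so
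\[
\Phi_d(s)+\tau>\Phi_d(s+\tau)\ge\Phi_d(U(\delta)).
\]
If $s=1-2\delta$, then $\Phi_d(s)>\Phi_d(U(\delta))$, because $U(\delta)\le1-g(2\delta)<1-2\delta$. So the minimum in~\eqref{eq:split} exceeds $\Phi_d(U(\delta))$. If instead $d\ge U(\delta)/2$, every term of that minimum is at least $\Phi_d(s+\tau)\ge\Phi_d(U(\delta))=U(\delta)$, with equality at $s=0$.
\end{proof}

\begin{remark}
No improvement of $U$ can make~\eqref{eq:split} as strong as~\eqref{eq:main} for fixed $d$ and small $\delta$. On the one hand, $R^*(\delta)\le1-g(2\delta)\le1-h(\delta/2)$, so the concavity of $\Phi_d$ gives
\[
C(d,\delta)\le h(d)-h(\delta/2)\log\frac1{1-d}.
\]
On the other hand, every valid $U$ is at least the Gilbert--Varshamov bound $1-h$, and $\Phi_d(s)\ge s\,h(d)$. With $\lambda=1-s$, the term minimized in~\eqref{eq:split} is therefore at least $h(d)+\lambda\big(1-h(d)-h(\delta/\lambda)\big)$. The bracket is negative only if $\lambda=O_d(\delta)$, so~\eqref{eq:split} is always at least $h(d)-O_d(\delta)$.
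\end{remark}

When $d$ is small, it pays to use the VC-dimension in the decoding step as well. The estimate on the prediction error in the next proof is the one behind Haussler's theorem~\cite{Haussler}; see also~\cite{KZ}.

\begin{theorem}\label{thm:small}
Let $0<d,\delta<\frac12$ and $0\le s<1$. If a channel $W$ of type I or II satisfies $(1-s)\,e_W(\langle d/s\rangle)<\delta$, then
\[
C(d,\delta)\le\Phi_d\big(s+(1-s)\chi(W)\big).
\]
In particular, if $d+\delta\le\frac12$, then
\begin{equation}\label{eq:closed}
C(d,\delta)\le\frac d{w_0}\,h(w_0),\qquad w_0:=\frac{1+d-\sqrt{(1-d)^2-2\delta}}2 .
\end{equation}
The bound~\eqref{eq:haussler} is strictly improved by~\eqref{eq:closed} when $d+\delta\le\frac12$, and by~\eqref{eq:main} otherwise.
\end{theorem}
\begin{proof}
Let $\cC$ have VC-dimension at most $dn$ and minimum distance at least $\delta n$. Let $X$ be uniform on $\cC$, and put $t=\lfloor sn\rfloor$. A set of words of VC-dimension at most $D$ contains at most $D$ times as many unordered pairs at distance one as it contains words~\cite{HLW}. For $|I'|=t+1$, let $p$ be the distribution of $X|_{I'}$. Apply this fact to the level sets $\{\bfx:p(\bfx)>\lambda\}$ and integrate over $\lambda$. The result is
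\[
\sum_{i\in I'}\epsilon(i,I'\setminus\{i\})=\sum_{\{\bfx,\bfy\}}\min\big(p(\bfx),p(\bfy)\big)\le dn ,
\]
where the second sum runs over the pairs at distance one in $\cC|_{I'}$. Averaging over $I'$, we find a set $I$ of size $t$ for which the mean of $\epsilon(i,I)$ over $i\notin I$ is at most $\langle dn/(t+1)\rangle\le\langle d/s\rangle$. For large $n$, Lemma~\ref{lem:key} applies with $w=\langle d/s\rangle$ and a fixed $c>0$. Lemma~\ref{lem:sauer} and the concavity of $\Phi_d$ then give the first assertion.

Take type I with $a=0$ and $\theta=1$, so that $\chi(W)=0$ and $e_W(w)=2w(1-w)$. For $s=d/w$ with $d<w\le\frac12$, the hypothesis reads $2(w-d)(1-w)<\delta$. If $d+\delta\le\frac12$, then $w_0\in(d,\frac12]$ is the point where equality holds, and letting $w\uparrow w_0$ gives~\eqref{eq:closed}.

Now put $w=d+\delta/2$. Since $w_0=d+\frac{\delta}{2(1-w_0)}>w$ and $h(x)/x$ is strictly decreasing, \eqref{eq:closed} is smaller than~\eqref{eq:haussler}. Finally, suppose $d+\delta>\frac12$. The right side of~\eqref{eq:haussler} is at least $2d$ if $w\le\frac12$, and it equals $1-\delta/(2w)>1-\delta$ otherwise. In both cases it exceeds $1-2\delta$, which in turn exceeds the right side of~\eqref{eq:main}.
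\end{proof}

\section{Lower Bounds}\label{sec:lower}
For $\delta/2\le w\le\frac12$, the Gilbert--Varshamov exponent for words of weight $wn$ is
\[
R_{GV}(\delta,w):=h(w)-\max_{0\le x\le\delta/2}\Big[w\,h\Big(\frac xw\Big)+(1-w)\,h\Big(\frac x{1-w}\Big)\Big].
\]
When $d+\delta/2<\frac12$, it is shown in~\cite[Theorem 2]{HWS} that $C(d,\delta)\ge R_{GV}(\delta,d+\delta/2)$. That proof bounds the VC-dimension of every code with the given weight and distance. A random code has a smaller VC-dimension than this worst case, which allows a larger weight.

\begin{theorem}\label{thm:lower}
Let $0<d,\delta<\frac12$ and $d+\delta/2\le w\le\frac12$. Then
\[
C(d,\delta)\ge\min\big\{R_{GV}(\delta,w),\ h(d)-w\,h(d/w)\big\}.
\]
If $d+\delta/2<\frac12$, the right side exceeds $R_{GV}(\delta,d+\delta/2)$ for some $w$.
\end{theorem}
\begin{proof}
Let $R>0$ be less than the minimum, and draw $N=\lfloor2^{Rn}\rfloor$ independent uniform words of weight $\lfloor wn\rfloor$. Two of them are at distance less than $\delta n$ with probability at most $2^{-(R_{GV}(\delta,w)-o(1))n}$. So with high probability there are $o(N)$ such pairs.

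Put $k=\lfloor dn\rfloor$. A word equals $1$ on $k$ prescribed coordinates with probability
\[
q=\binom{\lfloor wn\rfloor}k\Big/\binom nk=2^{-(h(d)-wh(d/w)+o(1))n}.
\]
If a set of $k+1$ coordinates is shattered, its $k+1$ patterns with exactly one zero occur in $k+1$ different words. This has probability at most $(Nq)^{k+1}=2^{-\Omega(n^2)}$. By a union bound over at most $2^n$ sets, the VC-dimension is at most $k$ with high probability. Deleting one word from each close pair proves the bound.

For the last assertion, put $x=\delta/2$ and $w=d+x<\frac12$. If $x\ge w(1-w)$, then $R_{GV}(\delta,w)=0$, whereas the weight $\frac12$ gives a positive bound. Otherwise, put $f(t)=t\,h(x/t)$. The two terms of the minimum at $w$ are $h(w)-f(w)-f(1-w)$ and $h(w)-f(1-w+x)$. By the concavity of $f$, the second exceeds the first by at least
\[
x\log\frac wx-x\log\frac{1-w}{1-w-x}>0 .
\]
Also $\frac{\partial}{\partial w}R_{GV}(\delta,w)=\log\frac{(1-w)^2(w-x)}{w^2(1-w-x)}>0$. A slightly larger weight therefore gives a strictly larger minimum.
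\end{proof}

\section{Examples}\label{sec:examples}
In the intervals below, lower bounds are rounded down and upper bounds are rounded up.

\begin{example}
Let $d=\frac14$ and $\delta=\frac1{16}$. The bounds of~\cite{HWS} place $C(d,\delta)$ in $[0.530,\,0.752]$, the upper end coming from~\eqref{eq:split}. The choice $u=0.07$ gives $R_{LP}(\delta)\le0.7903$. Theorem~\ref{thm:main}, and Theorem~\ref{thm:lower} with $w=0.318$, narrow the interval to $[0.571,\,0.712]$.
\end{example}

\begin{example}
Let $d=\frac1{16}$ and $\delta=0.1927$, a point considered in~\cite[Remark 1]{HWS}. The bounds there give $[0.046,\,0.249]$, the upper end coming from~\eqref{eq:haussler}. Here $w_0=0.18$. The bound~\eqref{eq:closed}, and Theorem~\ref{thm:lower} with $w=0.24$, give $[0.138,\,0.237]$.
\end{example}

\section{Discussion}
We have shown that $R_{LP}(\delta)$ and $R_Q(\delta)$ bound the fraction of random coordinates needed to retain the size of a code, up to a subexponential factor. This is what allows the Sauer--Shelah lemma to act on the whole of the coding bound. The function $C(d,\delta)$ remains undetermined, and the method has two limitations.

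First, Theorem~\ref{thm:main} gains nothing from the VC-dimension when $d\ge R^*(\delta)/2$, because the Sauer--Shelah exponent is trivial on sets of at most $2dn$ coordinates. Progress in that range requires more than counting the patterns in this projection.

Second, we have not transferred the sharpest known bounds for unrestricted codes, namely the second bound of~\cite{AG} and those of~\cite{GJL}. Where they lie below $R^*(\delta)$, they are better than~\eqref{eq:main} for $d$ sufficiently close to, or above, $R^*(\delta)/2$. Apart from symmetry and bounded dimension, Lemma~\ref{lem:combine} is the only property of the channels used in Lemma~\ref{lem:key}. The conjectured inequality of Hirche and Reeb~\cite{HR} would therefore extend~\eqref{eq:main} to every bound obtained from a finite-dimensional symmetric channel by the method of~\cite{AG}. It would also be interesting to know whether Theorem~\ref{thm:proj} holds with $R^*(\delta)$ replaced by the true optimal rate of binary codes.

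\begin{thebibliography}{99}
\bibitem{AG} O.~Alrabiah and V.~Guruswami, \emph{Binary code rate bounds via classical--quantum channels}, arXiv:2608.09347, 2026.
\bibitem{Barg} A.~Barg, \emph{Comments on the recent improvements of the MRRW bounds}, arXiv:2609.01860, 2026.
\bibitem{BDR} S.~Beigi, N.~Datta, and C.~Rouz\'e, \emph{Quantum reverse hypercontractivity: its tensorization and application to strong converses}, Comm. Math. Phys., 376 (2020).
\bibitem{DR} G.~De~Palma and C.~Rouz\'e, \emph{Quantum concentration inequalities}, Ann. Henri Poincar\'e, 23 (2022).
\bibitem{FL} R.~L. Frank and E.~H. Lieb, \emph{Monotonicity of a relative R\'enyi entropy}, J. Math. Phys., 54 (2013), 122201.
\bibitem{Frenkel} P.~E. Frenkel, \emph{Integral formula for quantum relative entropy implies data processing inequality}, Quantum, 7 (2023), 1102.
\bibitem{GJL} W.~Gay, F.~G. Jeronimo, and L.~Liu, \emph{The honeycomb framework for code bounds}, arXiv:2608.20287, 2026.
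\bibitem{GKM} L.-A. Gottlieb, A.~Kontorovich, and E.~Mossel, \emph{VC bounds on the cardinality of nearly orthogonal function classes}, arXiv:1007.4915, 2010.
\bibitem{Haussler} D.~Haussler, \emph{Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension}, J. Combin. Theory Ser. A, 69 (1995), pp.~217--232.
\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth, \emph{Predicting $\{0,1\}$-functions on randomly drawn points}, Inform. and Comput., 115 (1994), pp.~248--292.
\bibitem{HR} C.~Hirche and D.~Reeb, \emph{Bounds on information combining with quantum side information}, IEEE Trans. Inform. Theory, 64 (2018).
\bibitem{HWS} S.~Hu, N.~Weinberger, and O.~Shayevitz, \emph{On the VC-dimension of binary codes}, SIAM J. Discrete Math., 32 (2018), pp.~2161--2171. Numbering as in arXiv:1703.01586.
\bibitem{KZ} A.~Kupavskii and N.~Zhivotovskiy, \emph{When are epsilon-nets small?}, arXiv:1711.10414, 2017.
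\bibitem{LHHH} I.~Land, S.~Huettinger, P.~A. Hoeher, and J.~B. Huber, \emph{Bounds on information combining}, IEEE Trans. Inform. Theory, 51 (2005).
\bibitem{MRRW} R.~J. McEliece, E.~R. Rodemich, H.~Rumsey, and L.~R. Welch, \emph{New upper bounds on the rate of a code via the Delsarte--MacWilliams inequalities}, IEEE Trans. Inform. Theory, 23 (1977), pp.~157--166.
\bibitem{Sauer} N.~Sauer, \emph{On the density of families of sets}, J. Combin. Theory Ser. A, 13 (1972), pp.~145--147.
\bibitem{Shelah} S.~Shelah, \emph{A combinatorial problem; stability and order for models and theories in infinitary languages}, Pacific J. Math., 41 (1972), pp.~247--261.
\bibitem{SSZ} I.~Sutskover, S.~Shamai, and J.~Ziv, \emph{Extremes of information combining}, IEEE Trans. Inform. Theory, 51 (2005).
\end{thebibliography}
\end{document}
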